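# STRICTLY EFFICIENT SUBGRADIENTS BEYOND CONVEXITY

Claude

*Autonomous unpublished manuscript*

A set-valued map with a strictly efficient subgradient must be *operator calm*: some continuous linear operator keeps its descent directions away from zero. We study the converse for maps whose epigraph is generated by a convex set together with a set of compact type. For a Banach space $Y$ ordered by a closed cone with a base, the converse holds for all such maps if and only if $Y$ contains a copy of $Y\times Y$ transversal to the cone. The naturally ordered spaces $c_0$, $\ell_p$, $L_p[0,1]$ and $C[0,1]$ have this property. Multiplier rules for some nonconvex problems follow.

## 1. INTRODUCTION

Linear subgradients of set-valued maps have been studied under several notions of efficiency. Chen and Jahn [4], Taa [14], Hernández and Rodríguez-Marín [8], and Long, Peng and Li [12] treated weak subgradients. Li and Xu [9] introduced strictly efficient subgradients. Their existence theorem [9, Theorem 3.1] provides one at $(\bar x,\bar y)$ when $F$ is cone-convex, $F$ has a continuous selection near the interior point $\bar x$ of its domain, and $\bar y$ is strictly efficient in $F(\bar x)$. Zhou, Yang and Peng [15] developed an approximate version, and Gutiérrez, Huerga, Jiménez and Novo [7] gave sum rules for proper approximate subdifferentials.

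The existence theorems known to us in this line rest on convexity, or a generalised convexity, and on the Hahn–Banach theorem. Azimov and Gasimov [1] reached nonconvex scalar functions, but did so by adding a norm term to the subgradient, which is then no longer linear.

We keep the linear subgradient of [9] and give a necessary and sufficient condition for its existence, called operator calmness. For convex maps this is a routine separation argument, parallel to Gale's scalar criterion [6]. It already contains the theorem of Li and Xu and needs neither a selection nor an interior point (Theorem 3.1 and Remark 3.1).

The main result, Theorem 3.2, concerns the larger class of *admissible* maps. This class contains all cone-convex maps, all maps with values in a finite-dimensional subspace and, when the domain space embeds in $Y$, all single-valued Lipschitz maps. For a Banach space $Y$ with a closed based cone, we prove that the criterion is valid for every admissible map exactly when $Y\times Y$ embeds in $Y$ transversally to the cone. The transversal copy allows a linear operator to do the work of the norm term in [1]. The resulting subgradients cannot in general be found by linear scalarisation, and there are maps for which none of them is compact.

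Admissibility cannot simply be omitted. In $\ell_p(I)$, with $I$ uncountable, $1<p<\infty$ and a bounded base, it can be replaced by separability of the range (Theorem 3.5). The last section gives optimality conditions.

## 2. PRELIMINARIES AND DEFINITIONS

All spaces are real. Let $X$ be a topological vector space, $Y$ a Hausdorff locally convex space, and $L(X,Y)$ the space of continuous linear operators. Local convexity of $Y$ is also used in [9], where neighbourhoods of zero are chosen convex. If $Y$ is normed, $\mathbb B$ is its closed unit ball. One normed space *embeds* in another if it is isomorphic to a subspace of it. Finite products carry the sum norm.

Write $\operatorname{cone}A=\{\lambda a:\lambda\ge0,\ a\in A\}$. We fix a pointed convex cone $D\subset Y$ with a base $B$. Thus $B$ is nonempty and convex, $0\notin\operatorname{cl}B$ and $D=\operatorname{cone}B$. Put
$$D^*=\{g\in Y^*:g\ge0\text{ on }D\},\qquad B^{st}=\{g\in Y^*:\inf g(B)>0\}.$$
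By separation, $B^{st}\neq\emptyset$. We fix $b_0\in B$ and $\varphi\in B^{st}$ with $\varphi(b_0)=1$.

A map given on a subset of $X$ is extended by the empty set. For $F:X\to2^Y$, let $\operatorname{gr}F$ be its graph and $\operatorname{epi}F=\operatorname{gr}F+(\{0\}\times D)$. The map is *$D$-convex* if $\operatorname{epi}F$ is convex. Given $(\bar x,\bar y)\in\operatorname{gr}F$, we use the cones
$$K=\operatorname{cone}\big(\operatorname{gr}F-(\bar x,\bar y)\big),\qquad K^+=K+(\{0\}\times D),$$
which need not be convex.

**DEFINITION 2.1:** ([5, 9]) A point $\bar y\in M\subset Y$ is *strictly efficient*, written $\bar y\in FE(M,B)$, if $\operatorname{cone}(M-\bar y)\cap(U-B)=\emptyset$ for some neighbourhood $U$ of zero. An operator $T\in L(X,Y)$ is a *strict subgradient* of $F$ at $(\bar x,\bar y)$, written $T\in\partial_{FE}F(\bar x,\bar y)$, if $\bar y-T\bar x$ is strictly efficient in $\bigcup_x(F(x)-Tx)$.

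Equivalently, the cone $\{y-Tx:(x,y)\in K\}$ misses some $U-B$. For normed $Y$ this means that, for some $\delta>0$,
$$\|y-Tx+b\|\ge\delta,\qquad\forall (x,y)\in K,\ b\in B.\tag{2.1}$$

**DEFINITION 2.2:** For a neighbourhood $U$ of zero in $Y$, the set of *descent directions* is
$$\Delta(U)=\{x\in X:(x,y)\in K\text{ for some }y\in U-B\}.$$
The map $F$ is *calm* at $(\bar x,\bar y)$ if some $\Delta(U)$ misses a convex neighbourhood of zero in $X$. It is *operator calm* there if $S(\Delta(U))\cap U=\emptyset$ for some $U$ and some $S\in L(X,Y)$.

Both properties persist when $U$ is made smaller, so $U$ may be taken open and convex. In the next two definitions, $Y$ is a Banach space.

**DEFINITION 2.3:** A set $\Gamma\subset X\times Y$ is *of compact type* if for each $\eta>0$ there are a finite-dimensional subspace $N\subset Y$ and $S\in L(X,Y)$ such that
$$\operatorname{dist}(y,N)\le\eta\|y\|+\|Sx\|,\qquad\forall(x,y)\in\Gamma.\tag{2.2}$$
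The map $F$ is *admissible* at $(\bar x,\bar y)$ if there are a convex set $A$ and a set $\Gamma$ of compact type, either of which may be empty, with
$$\operatorname{epi}F-(\bar x,\bar y)=(A\cup\Gamma)+(\{0\}\times D).$$

Condition (2.2) plays a role similar to that of directional compactness in [2].

**REMARK 2.1.** The following maps are admissible at $(\bar x,\bar y)$. In (b) and (c), take $A=\emptyset$ and $\Gamma=\operatorname{gr}F-(\bar x,\bar y)$.

(a) Every $D$-convex map, with $\Gamma=\emptyset$.

(b) Every map for which the vectors $(y-\bar y)/\|y-\bar y\|$, $y\in F(X)\setminus\{\bar y\}$, form a relatively compact set. Here $N$ is spanned by a finite $\eta$-net and $S=0$. This covers all maps with values in a finite-dimensional subspace.

(c) Every map with $F(x)\subset\bar y+N+L\|x-\bar x\|\mathbb B$ for all $x$, where $\dim N<\infty$ and $X$ is a normed space embedding in $Y$. Here we choose $S$ with $\|Sx\|\ge L\|x\|$. This covers the sum of a single-valued Lipschitz map and an arbitrary set-valued map into $N$.

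(d) The pointwise union of a $D$-convex map and a map satisfying the condition in (b) or (c).

**DEFINITION 2.4:** The pair $(Y,D)$ *has a transversal square* if there is $J\in L(Y\times Y,Y)$ such that
$$\operatorname{dist}(J(u,v),D)\ge\|u\|+\|v\|,\qquad\forall u,v\in Y.$$

Such a $J$ is an embedding, because $0\in D$.

We shall use the following standard fact. Two closed subspaces of the same finite codimension in a Banach space are isomorphic, since their intersection has complements of equal finite dimension in the two subspaces.

## 3. STRICT SUBDIFFERENTIALS OF SET-VALUED MAPS

**LEMMA 3.1.** *Let $P\subset X\times Y$ be a cone, and let $W\subset X$ and $U\subset Y$ be convex sets containing zero. If $P$ misses $W\times(U-B)$, then so does $P+(\{0\}\times D)$. In particular, if a cone $Q\subset Y$ misses $U-B$, then so does $Q+D$.*

PROOF: We use the rescaling from the proof of [9, Theorem 3.2]. Suppose that $(x,y)\in P$, $x\in W$ and $y+tb'=u-b$, where $t\ge0$, $u\in U$ and $b,b'\in B$. Then
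$$\frac{(x,y)}{1+t}=\Big(\frac{x}{1+t},\ \frac{u}{1+t}-\frac{b+tb'}{1+t}\Big)$$
lies in both $P$ and $W\times(U-B)$, a contradiction. For the last assertion take $P=\{0\}\times Q$. ∎

Take $W=S^{-1}(U)$ in this lemma. For normed $Y$, it follows that $F$ is operator calm if and only if there are $S\in L(X,Y)$ and $\varepsilon>0$ with
$$\|Sx\|+\|y+b\|\ge\varepsilon,\qquad\forall(x,y)\in K^+,\ b\in B.\tag{3.1}$$
To verify operator calmness, it suffices to have such an inequality on $K$.

**LEMMA 3.2.** *Let a nonempty convex cone $P\subset X\times Y$ miss $W\times(U-B)$, where $W$ and $U$ are convex neighbourhoods of zero. Then there are $g_0\in B^{st}$ and $T_0\in L(X,Y)$ such that $g_0(y-T_0x)\ge0$ on $P$.*

PROOF: We may assume that $W$ and $U$ are open. Since $P$ is a cone, separation gives $f\in X^*$ and $g_0\in Y^*$ with
$$g_0(u-b)-f(w)<0\le g_0(y)-f(x)$$
for $w\in W$, $u\in U$, $b\in B$ and $(x,y)\in P$. Taking $w=0$ gives $g_0(u)<g_0(b)$. Hence $g_0\ne0$, and a choice of $u$ with $g_0(u)>0$ shows that $g_0\in B^{st}$. Put $T_0x=f(x)b_0/g_0(b_0)$. ∎

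**THEOREM 3.1.** *For $(\bar x,\bar y)\in\operatorname{gr}F$, consider the statements*

(a) $\partial_{FE}F(\bar x,\bar y)\ne\emptyset$;

(b) *$F$ is operator calm at $(\bar x,\bar y)$;*

(c) *$F$ is calm at $(\bar x,\bar y)$.*

*Then* (a) $\Rightarrow$ (b) $\Rightarrow$ (c). *If $F$ is $D$-convex, the three statements are equivalent.*

PROOF: Let $T$ be a strict subgradient, with corresponding neighbourhood $U_0$. Choose a balanced neighbourhood $U$ with $U+U\subset U_0$. If $(x,y)\in K$, $y\in U-B$ and $Tx\in U$, then $y-Tx\in U_0-B$, which is impossible. So (b) holds with $S=T$. If (b) holds with $U$ convex, then the neighbourhood $S^{-1}(U)$ gives (c).

Now let $F$ be $D$-convex and calm. The convex cone $P=\operatorname{cone}(\operatorname{epi}F-(\bar x,\bar y))$ satisfies $K\subset P\subset K^+$. By Lemmas 3.1 and 3.2, there are $g_0\in B^{st}$ and $T_0$ with $g_0(y-T_0x)\ge0$ on $K$. For $U=\{y:g_0(y)<\inf g_0(B)\}$, the functional $g_0$ is negative on $U-B$. Thus $T_0$ is a strict subgradient. ∎

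**REMARK 3.1.** The hypotheses of [9, Theorem 3.1] imply calmness. Indeed, let $F$ be $D$-convex, let $s$ be a continuous selection on a neighbourhood of $\bar x$, and let $\bar y\in FE(F(\bar x),B)$. By Lemma 3.1 there is an open convex neighbourhood $U$ of zero such that
$$\big(\operatorname{cone}(F(\bar x)-\bar y)+D\big)\cap(2U-B)=\emptyset.$$
With $P$ as in the last proof, put
$$W=\{w:(-w,u)\in P\text{ for some }u\in U\}.$$
This set is convex. Choose $\theta>0$ with $\theta(s(\bar x)-\bar y)\in U$. For all $w$ near zero, $\theta(-w,s(\bar x-w)-\bar y)$ belongs to $P$ and has second coordinate in $U$. Hence $W$ is a neighbourhood of zero.

If $(x,y)\in K$ with $x\in W$ and $y\in U-B$, then $(0,y+u)\in P$ for some $u\in U$. This puts $y+u$ in the empty intersection above. So $F$ is calm, and Theorem 3.1 contains the theorem of Li and Xu.

We now turn to nonconvex maps, beginning with two lemmas.

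**LEMMA 3.3.** *Let $Y$ be a Banach space and let $(Y,D)$ have a transversal square. Given $S_1,\dots,S_n\in L(X,Y)$ and $g_1,\dots,g_m\in Y^*$, there is $R\in L(X,Y)$ such that*
$$g_i\circ R=0\quad(1\le i\le m),\qquad\operatorname{dist}(Rx,D)\ge\sum_{j=1}^n\|S_jx\|\quad(x\in X).$$

PROOF: Since $Y^2$ embeds in $Y$, every finite power of $Y$ does. As $Y\neq\{0\}$, the space $Y^n\times\mathbb R^m$ embeds in $Y^2$. Composing with $J$ and rescaling gives $J_0\in L(Y^n\times\mathbb R^m,Y)$ with $\operatorname{dist}(J_0z,D)\ge\|z\|$.

The common kernel of the functionals $g_i\circ J_0$ contains a closed subspace $H$ of codimension exactly $m$ in $Y^n\times\mathbb R^m$. This subspace is isomorphic to $Y^n\times\{0\}$. Choose an isomorphism $V:Y^n\to H$ with $\|Vz\|\ge\|z\|$, and set $Rx=J_0V(S_1x,\dots,S_nx)$. ∎

**LEMMA 3.4.** *Let $Y$ be a Banach space, $D$ be closed and $F$ be operator calm at $(\bar x,\bar y)$. Let $\Gamma\subset K^+$ be of compact type and let $T_0\in L(X,Y)$. Then there are finite sets $\mathcal G\subset B^{st}$ and $\mathcal S\subset L(X,Y)$ such that, for $(x,y)\in\operatorname{cone}\Gamma$,*
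$$g(y-T_0x)\le0\ \ \forall g\in\mathcal G\quad\Longrightarrow\quad\|y-T_0x\|\le\sum_{S\in\mathcal S}\|Sx\|.\tag{3.2}$$

PROOF: Suppose not, and direct the pairs $\alpha=(\mathcal G,\mathcal S)$ by inclusion. After normalisation, we obtain $(x_\alpha,y_\alpha)\in\operatorname{cone}\Gamma$ such that $w_\alpha=y_\alpha-T_0x_\alpha$ satisfies
$$\|w_\alpha\|=1,\qquad g(w_\alpha)\le0\ \ (g\in\mathcal G),\qquad\sum_{S\in\mathcal S}\|Sx_\alpha\|<1.$$
For each operator $S$ and each integer $k$, eventually $kS\in\mathcal S$. Therefore $Sx_\alpha\to0$ for every $S\in L(X,Y)$. In particular, $y_\alpha-w_\alpha\to0$.

Pass to a universal subnet. Fix $\eta>0$ and take $N$ from (2.2), which by homogeneity also holds on $\operatorname{cone}\Gamma$. Eventually $\operatorname{dist}(w_\alpha,N)<2\eta$. Bounded subsets of $N$ are totally bounded, so $w_\alpha$ eventually lies in a fixed finite union of balls of radius $3\eta$. Being universal, the net eventually lies in one of them. It is therefore Cauchy, and converges to some $w$ with $\|w\|=1$.

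We have $g(w)\le0$ for all $g\in B^{st}$. If $h\in D^*$, then $h+\tau\varphi\in B^{st}$ for every $\tau>0$, so $h(w)\le0$. Since $D$ is closed and convex, $-w\in D$. Write $w=-tb$ with $t>0$ and $b\in B$. Then $(x_\alpha,y_\alpha)/t\in K^+$, while for the operator $S$ of (3.1),
$$\|Sx_\alpha/t\|+\|y_\alpha/t+b\|\to0.$$
This contradicts (3.1). ∎

**THEOREM 3.2.** *Let $Y$ be a Banach space and $D$ a closed pointed convex cone with a base $B$, not necessarily bounded. The following statements are equivalent.*

(i) *$(Y,D)$ has a transversal square.*

(ii) *For every topological vector space $X$ and every $F:X\to2^Y$ which is admissible at $(\bar x,\bar y)\in\operatorname{gr}F$,*
$$\partial_{FE}F(\bar x,\bar y)\ne\emptyset\iff F\text{ is operator calm at }(\bar x,\bar y).$$

PROOF: (i) $\Rightarrow$ (ii). Operator calmness is necessary by Theorem 3.1. Assume that it holds, and let $A$ and $\Gamma$ be as in Definition 2.3. Both sets lie in $K^+$. By (3.1), Lemma 3.2 applies to the convex cone $\{(0,0)\}\cup\operatorname{cone}A$. It gives $g_0\in B^{st}$ and $T_0\in L(X,Y)$ with
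$$g_0(y-T_0x)\ge0,\qquad\forall(x,y)\in\operatorname{cone}A.\tag{3.3}$$

Take $\mathcal G$ and $\mathcal S$ from Lemma 3.4 for this $T_0$. Enlarging $\mathcal G$ preserves (3.2), so we may assume that $g_0\in\mathcal G$. By Lemma 3.3 there is $R\in L(X,Y)$ with
$$g\circ R=0\ \ (g\in\mathcal G),\qquad\operatorname{dist}(Rx,D)\ge\sum_{S\in\mathcal S}\|Sx\|.\tag{3.4}$$
Choose $\delta>0$ such that $\inf g(B)\ge2\delta\|g\|$ for all $g\in\mathcal G$, and put
$$T=T_0+2R.$$
We claim that
$$\|y-Tx+b\|\ge\delta,\qquad\forall(x,y)\in\operatorname{cone}(A\cup\Gamma),\ b\in B.\tag{3.5}$$

Suppose that $r=y-Tx+b$ has norm less than $\delta$ for some such $(x,y)$ and $b$. Put $w=y-T_0x$, so that $w=r+2Rx-b$. For every $g\in\mathcal G$,
$$g(w)=g(r)-g(b)<-\delta\|g\|.$$
Hence $\|w\|>\delta$. Moreover, (3.3) excludes $(x,y)\in\operatorname{cone}A$, so $(x,y)\in\operatorname{cone}\Gamma$. Now (3.2) and (3.4) give
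$$2\|w\|\le\operatorname{dist}(2Rx,D)\le\|2Rx-b\|=\|w-r\|<\|w\|+\delta.$$
Thus $\|w\|<\delta$, a contradiction. This proves (3.5).

Let $U$ be the open ball of radius $\delta$ about zero. By (3.5), the cone $Q=\{y-Tx:(x,y)\in\operatorname{cone}(A\cup\Gamma)\}$ misses $U-B$. By Lemma 3.1 so does $Q+D$, and this set contains $\{y-Tx:(x,y)\in K\}$. Therefore $T\in\partial_{FE}F(\bar x,\bar y)$.

(ii) $\Rightarrow$ (i). On $X=Y\times Y$ define
$$F(u,v)=\{h-\|v\|b_0:\ h\in\ker\varphi,\ \|h\|\le\|u\|\},$$
and take the origin as reference point. The graph is a cone, so it equals $K$. It is of compact type, because $\operatorname{dist}(y,\mathbb Rb_0)\le\|u\|$ for $y\in F(u,v)$. For such $y$ we also have $\varphi(y)=-\|v\|$, whence
$$\|v\|+\|\varphi\|\,\|y+b\|\ge\inf\varphi(B)>0,\qquad\forall b\in B.$$
Thus $F$ is admissible and operator calm. By (ii), there are $T$ and $\delta$ satisfying (2.1). We show that a multiple of $T$ can serve as $J$.

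Let $x=(u,v)$ with $v\ne0$, and let $d\in D$. By convexity of $B$, we can write $\|v\|b_0+d=\tau b$ with $b\in B$ and $\tau\ge\|v\|$. Applying (2.1) to $\tau^{-1}(x,-\|v\|b_0)\in K$ gives $\|d-Tx\|\ge\delta\tau$. Therefore
$$\operatorname{dist}(T(u,v),D)\ge\delta\|v\|,\qquad\forall u,v\in Y.\tag{3.6}$$

Suppose that $\operatorname{dist}(T(u_n,v_n),D)\to0$ for a sequence with $\|u_n\|+\|v_n\|=1$. By (3.6), $v_n\to0$. Hence $\|u_n\|\to1$ and
$$T(u_n,0)=d_n+r_n,\qquad d_n\in D,\quad r_n\to0.$$
Let $\Pi y=y-\varphi(y)b_0$, a projection onto $\ker\varphi$. By taking a small vector and changing its sign if necessary, choose $v\neq0$ such that $z=T(0,v)$ satisfies $\varphi(z)\ge0$ and $\|\Pi z\|<1/2$. For large $n$,
$$y_n=\Pi(z+r_n)-\|v\|b_0\in F(u_n,v),$$
and
$$y_n-T(u_n,v)=-\big(\|v\|+\varphi(z+r_n)\big)b_0-d_n.$$
The coefficient in parentheses is positive for large $n$. The right side is then $-\tau b$ for some $\tau>0$ and $b\in B$, and division by $\tau$ contradicts (2.1).

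Consequently $\operatorname{dist}(Tx,D)$ has a positive lower bound on the unit sphere of $Y\times Y$. This proves (i). ∎

The next theorem shows that (i) holds in the usual infinite-dimensional settings.

**THEOREM 3.3.** *Let $Y$ be a Banach space.*

(a) *If $B$ is bounded, then $(Y,D)$ has a transversal square if and only if $Y\times Y$ embeds in $Y$.*

(b) *Let $Y$ be $c_0$, $C[0,1]$, $\ell_p$ or $L_p[0,1]$, where $1\le p\le\infty$. If $D$ consists of nonnegative elements, then $(Y,D)$ has a transversal square.*

PROOF: (a) Necessity was noted after Definition 2.4. Conversely, if $Y^2$ embeds in $Y$, there is an embedding $V:Y^2\times\mathbb R\to Y$. The kernel of $\varphi\circ V$ contains a closed hyperplane, which is isomorphic to $Y^2$. So $Y^2$ embeds in $\ker\varphi$.

Since $B$ is bounded, there is $c>0$ with $\|d\|\le c\,\varphi(d)$ on $D$. For $h\in\ker\varphi$ and $d\in D$,
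$$\|h\|\le\|h-d\|+c\,\varphi(d-h)\le(1+c\|\varphi\|)\|h-d\|.$$
A multiple of the embedding into $\ker\varphi$ therefore satisfies Definition 2.4.

(b) Choose four disjoint infinite subsets of $\mathbb N$, or four disjoint nondegenerate closed subintervals of $[0,1]$. Let $J(u,v)$ consist of reindexed or reparametrised copies of $u,-u,v,-v$ on these sets. Extend it by zero, except in $C[0,1]$, where we interpolate affinely between the intervals and extend by constants at the ends. Then $J$ is bounded and linear. For a constant $c>0$,
$$\operatorname{dist}(J(u,v),D)\ge\|J(u,v)^-\|\ge c\max\{\|u^+\|,\|u^-\|,\|v^+\|,\|v^-\|\}\ge\frac c4(\|u\|+\|v\|).$$
Rescaling completes the proof. ∎

**REMARK 3.2.** No finite-dimensional $Y$ has a transversal square. For unbounded bases, the property depends on the cone as well as on the space. In $\ell_2$, put $q(y)=(\sum_{n\ge2}y_n^2/n^2)^{1/2}$ and $D=\{y:y_1\ge q(y)\}$. This cone is closed and has the base $\{y\in D:y_1=1\}$. We have $\operatorname{dist}(y,D)\le|y_1|+q(y)$, and the right side tends to zero along every orthonormal sequence. So (i), and with it (ii), fails for this cone.

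The following corollary has the form of the theorem of Li and Xu, with no assumption of convexity, connectedness or interiority.

**COROLLARY 3.1.** *Let $Y$ be a Banach space, $D$ be closed, and $(Y,D)$ have a transversal square. Let $X$ be a normed space embedding in $Y$. Suppose that $F(\bar x)$ spans a finite-dimensional subspace and that, for some $L\ge0$,*
$$F(x)\subset F(\bar x)+L\|x-\bar x\|\mathbb B+D,\qquad\forall x\in X.$$
*Then, for $\bar y\in F(\bar x)$, we have $\partial_{FE}F(\bar x,\bar y)\neq\emptyset$ if and only if $\bar y\in FE(F(\bar x),B)$. In particular, a single-valued Lipschitz map on any subset of $X$ has a strict subgradient at every point of that subset.*

PROOF: Necessity follows by taking $x=0$ in (2.1).

For sufficiency, put $F_1(x)=F(\bar x)+L\|x-\bar x\|\mathbb B$. This map is admissible by Remark 2.1(c). Choose $S\in L(X,Y)$ with $\|Sx\|\ge L\|x\|$. Each point of $\operatorname{cone}(\operatorname{gr}F_1-(\bar x,\bar y))$ has the form $(x,v+r)$, where $v\in\operatorname{cone}(F(\bar x)-\bar y)$ and $\|r\|\le L\|x\|$. Hence
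$$\|Sx\|+\|v+r+b\|\ge\|v+b\|,\qquad\forall b\in B.$$
Strict efficiency of $\bar y$ bounds the right side away from zero. By Theorem 3.2, $F_1$ has a strict subgradient at $(\bar x,\bar y)$. Since $\operatorname{gr}F\subset\operatorname{epi}F_1$, Lemma 3.1 shows that it is also one for $F$. ∎

**REMARK 3.3.** Let $X$ be normed and $F(x)=\{-\|x\|b_0\}$. The argument for (3.6) shows that every strict subgradient at the origin satisfies $\operatorname{dist}(Tx,D)\ge\delta\|x\|$ for some $\delta>0$.

If $X=Y=\ell_2$ with its natural cone, strict subgradients exist by Corollary 3.1, but none is compact. Also, no $g\in B^{st}$ and $T$ satisfy $g(-\|x\|b_0-Tx)\ge0$ for all $x$, as one sees by adding the inequalities for $x$ and $-x$. The scalarisation of [9, Theorem 3.2] thus detects none of these subgradients.

If $X=\ell_1$ and $Y=\ell_2$, the same map is admissible and calm. It has no strict subgradient at the origin, because $\ell_1$ does not embed in $\ell_2$. So calmness cannot replace operator calmness in Theorem 3.2.

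**REMARK 3.4.** Two convex sets cannot be allowed in Definition 2.3, whatever $Y$ is. Let $X=\mathbb R$ and $F(x)=\ker\varphi-|x|b_0$. The graph is the union of two convex cones. On it we have $|x|+\|\varphi\|\,\|y+b\|\ge\inf\varphi(B)$ for $b\in B$, so $F$ is operator calm at the origin. Given $T$, choose $x\ne0$ with $\varphi(Tx)\ge0$. Then $F(x)-Tx$ contains $-(|x|+\varphi(Tx))b_0$, so $T$ is not a strict subgradient.

In two important cases the criterion can be stated without an auxiliary operator. The proof of (b) below adapts the factorisation method of Lindenstrauss and Pełczyński [10].

**THEOREM 3.4.** *Let $X$ be normed, $Y$ be a Banach space, $D$ be closed, and $(Y,D)$ have a transversal square. Let $F$ be admissible at $(\bar x,\bar y)$.*

(a) *If $X$ embeds in $Y$, then $\partial_{FE}F(\bar x,\bar y)\ne\emptyset$ if and only if $F$ is calm at $(\bar x,\bar y)$. For $Y=C[0,1]$ this applies to every separable $X$.*

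(b) *Let $X$ be separable and $Y=L_p[0,1]$, $1\le p<\infty$. Then $\partial_{FE}F(\bar x,\bar y)\neq\emptyset$ if and only if there are a neighbourhood $U$ of zero and $c>0$ such that*
$$\sum_i\lambda_i|f(x_i)|^p\le\sum_j|f(z_j)|^p\ \ \forall f\in X^*\quad\Longrightarrow\quad\sum_j\|z_j\|^p\ge c\tag{3.7}$$
*for all finite families $x_i\in\Delta(U)$, $z_j\in X$ and $\lambda_i\ge0$ with $\sum_i\lambda_i=1$.*

PROOF: By Theorem 3.2, it suffices to identify each condition with operator calmness.

(a) If $\Delta(U)$ is bounded away from zero, so is its image under an embedding. After shrinking $U$, this gives operator calmness. The converse is in Theorem 3.1. The last assertion follows from the Banach–Mazur theorem that every separable normed space embeds in $C[0,1]$.

(b) If some $\Delta(U)$ is empty, both conditions hold, so we exclude this case.

Suppose that $\|Sx\|\ge\varepsilon>0$ on $\Delta(U)$, and take families satisfying the premise of (3.7). Choose a basis of the span of the $x_i$ and $z_j$, and fix functions representing the images of the basis vectors under $S$. For each $\omega\in[0,1]$, the map $x\mapsto(Sx)(\omega)$ is then a linear functional on this span, and it extends to an element of $X^*$. Apply the premise to these functionals and integrate. We get
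$$\varepsilon^p\le\sum_i\lambda_i\|Sx_i\|^p\le\sum_j\|Sz_j\|^p\le\|S\|^p\sum_j\|z_j\|^p,$$
which proves (3.7).

Conversely, assume (3.7) and write $\hat x(f)=f(x)$. Let $\mathcal L$ be the space of real functions $\psi$ on $X^*$ such that $|\psi|\le\sum_j|\hat z_j|^p$ for some finite family in $X$. The functional
$$\rho(\psi)=\inf\Big\{\sum_j\|z_j\|^p:\ \psi\le\sum_j|\hat z_j|^p\Big\}$$
is sublinear on $\mathcal L$. By (3.7), it is at least $c$ on $\mathcal C=\operatorname{conv}\{|\hat x|^p:x\in\Delta(U)\}$. The Mazur–Orlicz theorem [13] states that a sublinear functional has a linear minorant with the same infimum over a given nonempty convex set. Thus there is a linear $\ell\le\rho$ with $\ell\ge c$ on $\mathcal C$. It is positive, since $\psi\le0$ implies $\rho(\psi)=0$.

On the vector lattice $\{v:|v|^p\in\mathcal L\}$ put $\nu(v)=\ell(|v|^p)^{1/p}$. Positivity of $\ell$ and convexity of $|\cdot|^p$ show that $\nu$ is a lattice seminorm. It satisfies
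$$\nu(v)^p=\nu(v^+)^p+\nu(v^-)^p.$$
Factor out the null space and complete. The identity persists by continuity, so we obtain a Banach lattice in which the $p$th power of the norm is additive on disjoint elements. By Kakutani's representation theorem [11, Theorem 1.b.2], such a lattice is isometric to some $L_p(\mu)$.

The linear map $x\mapsto\hat x$ into this lattice has norm at most one, and $\nu(\hat x)^p\ge c$ on $\Delta(U)$. Its range is separable, and every separable subspace of $L_p(\mu)$ embeds isometrically in $L_p[0,1]$. Hence some $S\in L(X,Y)$ is bounded away from zero on $\Delta(U)$. Shrinking $U$ gives operator calmness. ∎

In certain nonseparable spaces, separability of the range is the only assumption on $F$ that the criterion needs.

**THEOREM 3.5.** *Let $Y=\ell_p(I)$, where $I$ is uncountable and $1<p<\infty$, and let $B$ be bounded. If $F(X)$ is separable, then $\partial_{FE}F(\bar x,\bar y)\neq\emptyset$ if and only if $F$ is operator calm at $(\bar x,\bar y)$.*

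PROOF: Only sufficiency needs proof. Let (3.1) hold with $2\varepsilon$ on the right, and put $\beta=\sup_{b\in B}\|b\|$. The set
$$M=\{y:(x,y)\in K\text{ for some }x,\ \operatorname{dist}(y,-B)\ge\varepsilon\}$$
is separable and contains zero. Take a dense sequence $(y_n)$ in $M$. Separating $y_n+B$ from the open ball of radius $\varepsilon$ gives $g_n\in Y^*$ of norm one with $g_n(y_n+b)\ge\varepsilon$ for all $b\in B$. By density, $\sup_ng_n(y+b)\ge\varepsilon$ for $y\in M$ and $b\in B$.

Each $g_n$ has countable support. Hence there is a linear isometry $V$ of $Y$ into $\bigcap_n\ker g_n$. Put $T=kVS$, where $k\varepsilon\ge2\varepsilon+2\beta$.

Let $(x,y)\in K$ and $b\in B$. If $y\in M$, then
$$\|y-Tx+b\|\ge\sup_ng_n(y+b)\ge\varepsilon.$$
Otherwise $\|y+b'\|<\varepsilon$ for some $b'\in B$. Then $\|Sx\|>\varepsilon$ and $\|y+b\|<\varepsilon+2\beta$, so
$$\|y-Tx+b\|\ge k\varepsilon-\varepsilon-2\beta\ge\varepsilon.$$
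Thus (2.1) holds. ∎

## 4. OPTIMALITY CONDITIONS

In this section $Y$ is a Banach space, $D$ is closed and $(Y,D)$ has a transversal square. Let $Z$ be a normed space, $E\subset Z$ a convex cone, and $F:X_0\to2^Y$ and $G:X_0\to2^Z$ maps on a set $X_0$. Consider
$$\text{(VP)}\qquad\min F(x)\quad\text{subject to}\quad x\in C=\{x\in X_0:G(x)\cap(-E)\ne\emptyset\}.$$
Fix $x_0\in C$ and $y_0\in F(x_0)$. The perturbation map of (VP) is
$$\Phi(z)=\bigcup\{F(x):x\in X_0,\ z\in G(x)+E\},$$
so that $\Phi(0)=F(C)$.

**DEFINITION 4.1:** The pair $(x_0,y_0)$ is a *strictly efficient element* of (VP) if $y_0\in FE(F(C),B)$. An operator $\Lambda\in L(Z,Y)$ is a *strict multiplier* at $(x_0,y_0)$ if
$$y_0\in FE\Big(\bigcup_{x\in X_0}\big(F(x)+\Lambda(G(x)+E)\big),B\Big).$$

The set in this formula contains $F(C)$, so a strict multiplier certifies strict efficiency. Unlike [9, Theorem 4.3], we keep the slack cone $E$ in the Lagrangian and do not require $\Lambda(E)\subset D$. For equality constraints, where $E=\{0\}$, the two formulations agree.

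**THEOREM 4.1.** *Let $\Phi$ be admissible at $(0,y_0)$. A strict multiplier exists if and only if there are $S\in L(Z,Y)$ and $\varepsilon>0$ such that*
$$\|\lambda(y-y_0)+b\|+\lambda\|S(z+e)\|\ge\varepsilon$$
*for all $\lambda\ge0$, $x\in X_0$, $y\in F(x)$, $z\in G(x)$, $e\in E$ and $b\in B$. If $Z$ embeds in $Y$, the term $\|S(z+e)\|$ may be replaced by $\operatorname{dist}(z,-E)$.*

PROOF: By the definitions, $\Lambda$ is a strict multiplier exactly when $-\Lambda\in\partial_{FE}\Phi(0,y_0)$. The displayed condition says that $\Phi$ is operator calm at $(0,y_0)$. The modified condition says that $\Phi$ is calm there, since $\inf_{e\in E}\|z+e\|=\operatorname{dist}(z,-E)$. Apply Theorems 3.2 and 3.4(a). ∎

By Remark 2.1, $\Phi$ is admissible if $\bigcup_x(G(x)\times F(x))+E\times D$ is convex. It is also admissible, for arbitrary $G$, if $F(X_0)$ spans a finite-dimensional subspace.

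For nonconvex scalar problems, calmness corresponds to exact penalisation [3]. In the present setting it yields a linear multiplier, and an error bound gives the following rule.

**THEOREM 4.2.** *Let $X_0$ be a metric space and let $Z$ embed in $Y$. Let $F$ be single-valued and Lipschitz, with $F(C)$ spanning a finite-dimensional subspace. Suppose that, for some $\kappa>0$,*
$$\operatorname{dist}(x,C)\le\kappa\operatorname{dist}(z,-E),\qquad\forall x\in X_0,\ z\in G(x).$$
*Then $(x_0,y_0)$ is a strictly efficient element of* (VP) *if and only if it has a strict multiplier.*

PROOF: Let $L$ be a Lipschitz constant of $F$. If $0\neq z\in G(x)+E$, then $\operatorname{dist}(x,C)\le\kappa\|z\|$. So some point of $C$ lies within $2\kappa\|z\|$ of $x$, and
$$\Phi(z)\subset\Phi(0)+2\kappa L\|z\|\mathbb B.$$
This inclusion is trivial for $z=0$. Corollary 3.1, applied to $\Phi$, shows that $\partial_{FE}\Phi(0,y_0)\ne\emptyset$ if and only if $y_0\in FE(F(C),B)$. ∎
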